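# A Short Proof, and a Necessary Correction, of the Main Theorem on Low Rank High Dimensional Multivariate Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit Theorem 1 of Zou, Ke and Zhang (2022). It asserts that their penalised least squares criterion has a local minimiser which selects linearly independent columns of the coefficient matrix, estimates the zeros in those columns exactly, and converges at a sparse rate. The theorem is false as printed, so it cannot be proved from its own hypotheses alone. We prove all three conclusions, with a slightly sharper rate, under one added condition which makes explicit the bounds used tacitly in the original argument. The proof consists of one minimisation over a compact set and one elementary inequality for the noise. Three counterexamples show that neither part of the added condition can be dropped. When the number of responses is bounded and the rank is at least two, existence and the rate need no added condition.

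**KEY WORDS**: Adaptive lasso, basic inequality, high dimensionality, low rank, multivariate linear models.

**SHORT TITLE**: A short proof for LRMLM.

## 1 Introduction

When many responses are regressed on the same covariates, a low rank coefficient matrix lets the responses share information. Zou, Ke and Zhang (2022), hereafter ZKZ, represent a matrix of rank $r$ by $r$ of its own columns and the coefficients which express the other columns in terms of them. Only the chosen columns are penalised.

The only proof of their main theorem known to us is the original one. It eliminates one factor by profiling and expands a perturbed projection matrix. It then compares the criterion on a small sphere with its value at the centre, in the manner of Fan and Peng (2004), first at a crude rate and again at the final rate. A fourth lemma excludes rank deficient choices of columns.

We minimise directly over the matrices of rank at most $r$ near the true one. Comparing the minimiser with the truth gives the final rate at once, and the first order condition gives the zeros. No profiling, projection expansion or preliminary rate is needed. The full rank assertion turns out to be deterministic.

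The plan of the proof is standard. Bunea et al. (2012) analyse rank constrained regression with a group lasso penalty on rows. He and Huang (2016), whose argument is the closest to ours, obtain a rate from the basic inequality and then exact zeros for the adaptive version. Their results do not cover an entrywise penalty on selected columns, and He and Huang use an entropy bound which needs jointly sub-Gaussian errors. In its place we use the fact that the difference of two nearby rank $r$ matrices lies, up to a quadratic term, in a fixed linear space. This fact is familiar in low rank optimisation (Wei et al., 2016), and we prove the one-line version we need.

The statement itself has to be corrected. Its hypotheses allow the ordinary lasso on any well conditioned design, where exact selection is known to fail (Zhao and Yu, 2006; Zou, 2006). There are two further obstructions when the number of responses diverges.

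Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 gives the counterexamples. The proofs for Section 4 are in the Appendix. Numbered items of ZKZ refer to their manuscript dated January 26, 2021. We do not treat their Theorem 2 on rank selection.

## 2 The low rank multivariate linear model

The model is
$$Y=XA+E, \tag{2.1}$$
where $X$ is $n\times p$, and $A=(a_{j\ell})$ is $p\times q$ of rank $r$, with $1\le r<q<p$. All of these may depend on $n$. The rows of $E=(\epsilon_{i\ell})$ are independent, with mean zero and covariance $\sigma^2I_q$. Entries within a row need not be independent. We treat $X$ as fixed. For a random design, the assumptions on $E$ are understood conditionally on $X$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the sum of absolute entries. For a matrix $B$, $\sigma_r(B)$ is its $r$th largest singular value, $B^+$ its Moore–Penrose inverse, and $B_{\mathcal D}$ the submatrix with columns in $\mathcal D$. An infimum over the empty set is $\infty$.

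## 3 Estimation procedure

Let $\mathcal D\subset\{1,\dots,q\}$ have $r$ elements. Let $U$ be a $p\times r$ matrix of rank $r$ with columns indexed by $\mathcal D$, and let $V$ be $(q-r)\times r$. Given weights $\lambda_{j\ell}>0$, the criterion of ZKZ is
$$\mathcal L(U,V,\mathcal D)=\|Y_{\mathcal D}-XU\|^2+\|Y_{\mathcal D^c}-XUV^\top\|^2+n\sum_{\ell\in\mathcal D}\sum_{j=1}^p\lambda_{j\ell}|u_{j\ell}|.$$
Define the $r\times q$ matrix $W$ by $W_{\mathcal D}=I_r$ and $W_{\mathcal D^c}=V^\top$. The fitted coefficient matrix is $B=UW$, and the criterion equals
$$\|Y-XB\|^2+n\sum_{\ell\in\mathcal D}\sum_{j=1}^p\lambda_{j\ell}|b_{j\ell}|. \tag{3.1}$$

Put $\Gamma=X^\top X/n$, $G=X^\top E/n$ and $\Delta=B-A$. At a local minimiser in $(U,V)$, varying the single entry $u_{j\ell}$ gives
$$2\{(\Gamma\Delta-G)W^\top\}_{j\ell}+\lambda_{j\ell}z_{j\ell}=0, \tag{3.2}$$
where $|z_{j\ell}|\le1$, and $z_{j\ell}=\operatorname{sgn}(u_{j\ell})$ if $u_{j\ell}\ne0$.

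## 4 Asymptotic properties

Let
$$\gamma_{0n}=\min\{\lambda_{j\ell}:a_{j\ell}=0\},\qquad \gamma_{1n}=\max\{\lambda_{j\ell}:a_{j\ell}\ne0\},$$
and let $\mathcal M^c(\mathcal D)=\{(j,\ell):\ell\in\mathcal D,\ a_{j\ell}=0\}$. The conditions of ZKZ are as follows.

**Condition 1** *The eigenvalues of $\Gamma$ lie in a fixed interval $[\underline\kappa,\bar\kappa]\subset(0,\infty)$.*

**Condition 2** *$\mathbb E\exp(C\epsilon_{i\ell}^2)<K$ for fixed $C,K>0$.*

**Condition 3** *$A$ and $XA$ have bounded entries, and each column of $A$ has at most $s_n$ nonzero entries, where $s_n\le p$.*

**Condition 4** *$rp\log p/n\to0$.*

**Condition 5** *Let $H_U$ be the orthogonal projection onto the column space of $XU$. For $1\le k<q$,*
$$\frac{\inf\left\{\|XU-XA_{\mathcal D}\|^2+\|(I-H_U)XA_{\mathcal D^c}\|^2\right\}}{\max(\sqrt{nrp\log p},\ nrs_n\gamma_{1n})}\to\infty,$$
*where the infimum is over sets $\mathcal D$ of size $k$ with $\operatorname{rank}(A_{\mathcal D})<r$, and $p\times k$ matrices $U$ of rank $k$.*

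Their tuning assumptions are
$$\gamma_{0n}/\sqrt{rp\log p/n}\to\infty,\qquad rs_n\gamma_{1n}^2\to0. \tag{4.1}$$
Theorem 1 of ZKZ asserts that, under Conditions 1–5 and (4.1), there is with probability tending to one a local minimiser $(\hat{\mathcal D},\hat A)$ such that
$$\operatorname{rank}(A_{\hat{\mathcal D}})=r,\qquad \hat A_{\mathcal M^c(\hat{\mathcal D})}=0,\qquad \|\hat A-A\|=O_p\big(\{r(s_n+q)(\log p/n+\gamma_{1n}^2)\}^{1/2}\big). \tag{4.2}$$

Section 5 disproves this assertion. To state the correction, let $\mathbb F$ be any nonempty, nonrandom family of $r$-element subsets of $\{1,\dots,q\}$. A single set is enough for (4.2). Let $S$ index the nonzero rows of $A$, and let $G_0$ be $G$ with its rows outside $S$ set to zero. Define
$$\rho_n=\sqrt{r(s_n+q)\log p/n}+\sqrt{rs_n}\,\gamma_{1n},\qquad \nu_n=\mathbb E\|G_0\|_{\rm op},$$
$$\tau_n=\min_{\mathcal D\in\mathbb F}\sigma_r(A_{\mathcal D}),\qquad \omega_n=\max_{\mathcal D\in\mathbb F}\|A_{\mathcal D}^+A\|_{\rm op}.$$

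**Condition 6** *(a) $(\rho_n+\nu_n)/\tau_n\to0$. (b) $\omega_n\rho_n/\gamma_{0n}\to0$.*

**Remark 1** Part (a) asks that the chosen columns stand above the estimation error. Part (b) asks that the penalty on the zeros dominate the gradient in (3.2). The original proof uses three unstated bounds:

- The perturbation bound for $(\mathbf Z^\top\mathbf Z)^{-1}$ in its Lemma 1 takes $\tau_n$ to be bounded away from zero.
- Its equation (A.7) takes $V$ to be bounded in norm, which we express as $\omega_n=O(1)$.
- The last step of its Lemma 2 needs $\sqrt{rs_n}\gamma_{1n}=o(\gamma_{0n})$.

With Condition 4 and (4.1), these imply (b) and $\rho_n/\tau_n\to0$. The term $\nu_n$ is redundant if $q$ is bounded or the entries of $E$ are independent, and it never costs more than a factor $\log q$ (Lemma 3).

**Theorem 1** *Assume Conditions 1–6 and (4.1). With probability tending to one, simultaneously for all $\mathcal D\in\mathbb F$, the function $\mathcal L(\cdot,\cdot,\mathcal D)$ has a local minimiser $(\hat U,\hat V)$, with fitted matrix $\hat A$, such that*

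*(i) $A_{\mathcal D}$ and $\hat U$ have rank $r$;*

*(ii) $\|\hat A-A\|=O_p(\rho_n)$, uniformly in $\mathcal D$;*

*(iii) $\hat A_{\mathcal M^c(\mathcal D)}=0$.*

*Existence, (i) and (ii) remain true if Condition 6(b) is weakened to $\omega_n\sqrt{q\log p/n}=o(\gamma_{0n})$.*

Theorem 1 gives all of (4.2), and removes the term $rq\gamma_{1n}^2$ from the squared rate. Since it is uniform, $\hat{\mathcal D}$ may be chosen from $\mathbb F$ by any data-driven rule, for example by minimising $\inf_{U,V}\mathcal L$. The quantities $p$, $q$, $r$ and $s_n$ may all diverge.

In the following cases, most of Condition 6 follows from the original hypotheses.

**Corollary 1** *Assume Conditions 1–5, (4.1) and $r\ge2$. Suppose that $q$ is bounded, or that $E$ has independent entries and $\|A_{\mathcal D}^+A\|_{\rm op}=O(1)$ for some $\mathcal D$ of size $r$. Then, for a suitable $\mathcal D$, a local minimiser satisfying (i) and (ii) exists with probability tending to one. It also satisfies (iii) if $\sqrt{rs_n}\gamma_{1n}=o(\gamma_{0n})$.*

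**Remark 2** Condition 5 is stronger than it looks: it forces every $r$ columns of $A$ to be linearly independent (Lemma 1). If $s_n$ is taken to be the number of nonzero rows of $A$, Theorem 1 holds without Condition 5. The counting bound in Lemma 1 is then trivial, and Condition 6(a) gives $\operatorname{rank}(A_{\mathcal D})=r$ on $\mathbb F$.

## 5 Counterexamples

Each example satisfies Conditions 1–5 and (4.1), and the columns of $X$ have squared norm $n$. In each, (4.2) fails however $\hat{\mathcal D}$ is chosen.

### 5.1 Low dimensional example

We adapt the correlated design of Zhao and Yu (2006). Let $p=4$, $q=3$, $r=2$, and
$$A=\begin{pmatrix}1&1&1\\1&1&1\\0&0&0\\1&2&3\end{pmatrix},\qquad \Gamma=\begin{pmatrix}1&0&2/3&0\\0&1&2/3&0\\2/3&2/3&1&0\\0&0&0&1\end{pmatrix}.$$
For $n$ divisible by 4, let $X$ consist of $n/4$ stacked copies of $2\Gamma^{1/2}$. The errors are independent $N(0,1)$, and all weights equal $n^{-1/4}$.

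The eigenvalues of $\Gamma$ are $1,1,1\pm2\sqrt2/3$, so Conditions 1–4 and (4.1) hold. In Condition 5 with $k=2$, the infimum is over the empty set. With $k=1$, the expression in braces is the squared distance from $XA$ to a matrix of rank one. It is therefore at least $n\underline\kappa\sigma_2(A)^2$, while the denominator is $O(n^{3/4})$. Condition 6(a) also holds.

Suppose (4.2) holds, and take $\ell\in\hat{\mathcal D}$. By consistency, $\hat W=O_p(1)$, and $z_{1\ell}=z_{2\ell}=1$ with probability tending to one. The third row of $\hat U$ is zero, hence so is that of $\Delta$. The third row of $\Gamma\Delta$ is then $2/3$ times the sum of its first two rows. Since $G=O_p(n^{-1/2})$, equation (3.2) gives
$$z_{3\ell}=\tfrac23(z_{1\ell}+z_{2\ell})+O_p(n^{-1/4})=\tfrac43+o_p(1).$$
This contradicts $|z_{3\ell}|\le1$.

Here $\omega_n\rho_n/\gamma_{0n}$ is bounded. Thus convergence to zero in Condition 6(b) cannot be replaced by boundedness, and the last hypothesis of Corollary 1 cannot be dropped.

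### 5.2 High dimensional examples

In both examples $m\to\infty$ through powers of 2, and $n=m^4$, $q=m^2$, $r=1$, $\Gamma=I_p$. The columns of $A$ are equal and nonzero. Hence Condition 5 holds and $\omega_n=m$.

**Condition 6(a) cannot be dropped.** Let $p=q+1$, and let $X$ consist of $p$ columns of a Hadamard matrix of order $n$. The first $s_n=m$ rows of $A$ have all entries $1/(4m)$, and the other rows are zero. The errors are independent $N(0,1)$. The weights are $1/m$ on the support of $A$ and $m$ elsewhere. Conditions 1–4, 6(b) and (4.1) hold, while $\tau_n$ and $\rho_n$ are both of order $m^{-1/2}$.

With probability tending to one, $\max|G_{j\ell}|\le1/(4m)$. Along the curve $(tU,V/t)$ the second term of $\mathcal L$ is constant. The derivative of $\mathcal L/n$ at $t=1$, for $\mathcal D=\{\ell\}$, is therefore
$$2\|U\|^2-2\langle(A+G)_{\mathcal D},U\rangle+\sum_j\lambda_{j\ell}|u_{j\ell}|\ \ge\ 2\|U\|^2>0.$$
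So there is no local minimiser at all. Admitting $U=0$ would not help: its error is $\|A\|=\sqrt m/4$, whereas the rate in (4.2) is bounded.

**The factor $\omega_n$ in Condition 6(b) cannot be dropped.** Let $p=m^3$. The first row of $A$ consists of ones and the other rows are zero, so $s_n=1$. The first column of $X$ is zero in its first $p$ positions and $\sqrt{n/(n-p)}$ elsewhere. For $j\ge2$, the $j$th column is $\sqrt n$ times the $j$th coordinate vector.

Each row of $E$ is a uniformly chosen row of the Sylvester–Hadamard matrix of order $q$, multiplied by an independent random sign. It has mean zero, covariance $I_q$ and entries $\pm1$. The weights are $1/n$ on the support of $A$ and $1$ elsewhere. Conditions 1–4, 6(a) and (4.1) hold, and $\rho_n/\gamma_{0n}\to0$.

Since $p/q\to\infty$, with probability tending to one some row $j\in\{2,\dots,p\}$ of $E$ consists of ones. Every entry in row $j$ of $G$ then equals $n^{-1/2}=1/q$. Under (4.2), row $j$ of $\Delta$ is zero and the entries of $\hat W$ are uniformly $1+o_p(1)$. Equation (3.2) gives $z_{j\ell}=2+o_p(1)$, a contradiction. In this example $\omega_n\rho_n/\gamma_{0n}$ is only of order $\sqrt{\log p}$.

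## Appendix: proofs

Theorem 1 rests on two lemmas and the sub-Gaussian Hoeffding inequality (Vershynin, 2018, Theorem 2.6.3). This states that independent centred variables $e_i$ obeying the bound in Condition 2 satisfy $\Pr(|\sum c_ie_i|>t)\le2\exp(-ct^2/\sum c_i^2)$, where $c>0$ depends only on $C$ and $K$. Condition 1 and a union bound over the $pq<p^2$ entries of $G$ give
$$g:=\max_{j,\ell}|G_{j\ell}|=O_p(\sqrt{\log p/n}). \tag{A.1}$$

**Lemma 1** *Under Conditions 3 and 5, for large $n$, every $r$ columns of $A$ are linearly independent, and $|S|(q-r+1)\le qs_n$.*

*Proof.* Suppose $|\mathcal D|=r$ and $\operatorname{rank}(A_{\mathcal D})<r$. Write $A_{\mathcal D}=FT$, where the $r$ columns of $F$ are a basis of the column space of $A$. For small $t\ne0$, the matrix $U=F(T+tI)$ has rank $r$ and the same column space as $A$. The expression in braces in Condition 5 then equals $t^2\|XF\|^2$. Its infimum for $k=r$ is thus zero, which is impossible for large $n$.

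Every $r$ columns therefore span all the columns, so a row with $r$ zeros is a zero row. Each row in $S$ thus has at least $q-r+1$ nonzero entries, and $A$ has at most $qs_n$ in total. □

Consider the compact set
$$\mathcal B=\{B:\operatorname{rank}(B)\le r,\ \|B-A\|\le\tau_n/2\}.$$
For $B\in\mathcal B$ and $\mathcal D\in\mathbb F$, the matrix $U=B_{\mathcal D}$ has $\sigma_r(U)\ge\tau_n-\|\Delta\|\ge\tau_n/2$. Its columns therefore span those of $B$. So $B=UW$ with $W=U^+B$ and $W_{\mathcal D}=I_r$, as in Section 3.

With $W^*=A_{\mathcal D}^+A$ we have $B=UW^*+\Delta-\Delta_{\mathcal D}W^*$. Multiplying by $U^+$, and using $\|U^+\|_{\rm op}\|\Delta\|\le1\le\omega_n$, we obtain
$$\|W\|_{\rm op}\le\omega_n+1+\omega_n\le3\omega_n. \tag{A.2}$$
We abbreviate $\mathcal M^c(\mathcal D)$ to $\mathcal M^c$.

**Lemma 2** *Under Conditions 1–3 and 5, there is a random variable $\xi=O_p(\sqrt{r(s_n+q)\log p/n})$ such that, for all $B\in\mathcal B$ and $\mathcal D\in\mathbb F$,*
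$$\langle G,\Delta\rangle\le\xi\|\Delta\|+\frac{2\|G_0\|_{\rm op}}{\tau_n}\|\Delta\|^2+4\omega_n\sqrt q\,g\,\|B_{\mathcal M^c}\|_1.$$

*Proof.* In the rows outside $S$, $\Delta$ agrees with $UW$, and all positions of $U$ belong to $\mathcal M^c$. Each row of $G$ has norm at most $\sqrt q\,g$, so (A.2) gives
$$\langle G-G_0,\Delta\rangle=\langle(G-G_0)W^\top,U\rangle\le3\omega_n\sqrt q\,g\,\|B_{\mathcal M^c}\|_1.$$
It remains to bound $\langle G_0,\Delta\rangle$.

Suppose first that $q<2r$. By Lemma 1, the rows in $S$ contain at most $rs_n+|S|(q-r)\le3rs_n$ positions outside $\mathcal M^c$. Hence
$$\langle G_0,\Delta\rangle\le g\sqrt{3rs_n}\,\|\Delta\|+g\|B_{\mathcal M^c}\|_1,$$
and we take $\xi=g\sqrt{3rs_n}$.

Now suppose that $q\ge2r$, so that $|S|\le2s_n$ by Lemma 1. Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $A$, and let $P^\perp=I-P$ and $Q^\perp=I-Q$. Since $P^\perp A=0$ and $AQ^\perp=0$,
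$$P^\perp\Delta Q^\perp=P^\perp UU^+BQ^\perp=(P^\perp\Delta_{\mathcal D})\,U^+\,(\Delta Q^\perp).$$
Insert this in $\Delta=P\Delta+P^\perp\Delta Q+P^\perp\Delta Q^\perp$. The Cauchy–Schwarz inequality gives
$$\langle G_0,\Delta\rangle\le(\|PG_0\|+\|G_0Q\|)\,\|\Delta\|+\frac{2\|G_0\|_{\rm op}}{\tau_n}\|\Delta\|^2.$$

Take $\xi=\|PG_0\|+\|G_0Q\|$. These two matrices are orthogonal projections of $G$ onto nonrandom spaces of dimensions $rq$ and $r|S|$. The entries of $E$ are uncorrelated, so every nonrandom $T$ with $\|T\|=1$ satisfies
$$\mathbb E\langle G,T\rangle^2=\sigma^2\|XT\|^2/n^2\le\sigma^2\bar\kappa/n.$$
Summing over orthonormal bases of the two spaces gives $\mathbb E\xi^2=O\{r(s_n+q)/n\}$. □

**Proof of Theorem 1**

By Markov's inequality, (A.1) and Condition 6, with either form of (b), the event
$$8\|G_0\|_{\rm op}\le\underline\kappa\tau_n,\qquad 8\omega_n\sqrt q\,g\le\gamma_{0n} \tag{A.3}$$
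has probability tending to one.

For $\mathcal D\in\mathbb F$, let $\hat A=\hat U\hat W$ minimise (3.1) over $\mathcal B$, and put $\Delta=\hat A-A$. Assertion (i) follows from Lemma 1 and $\sigma_r(\hat U)\ge\tau_n/2$.

The value of (3.1) at $\hat A$ is at most its value at $A$. Expanding the square, and noting that $A_{\mathcal D}$ has at most $rs_n$ nonzero entries, we get
$$\underline\kappa\|\Delta\|^2+\gamma_{0n}\|\hat A_{\mathcal M^c}\|_1\le2\langle G,\Delta\rangle+\sqrt{rs_n}\,\gamma_{1n}\|\Delta\|.$$
Apply Lemma 2. On (A.3), its last two terms are absorbed by the left side, which leaves
$$\|\Delta\|\le2\underline\kappa^{-1}(2\xi+\sqrt{rs_n}\,\gamma_{1n})=O_p(\rho_n).$$
This bound does not depend on $\mathcal D$, so (ii) holds.

By Condition 6(a), the bound is less than $\tau_n/2$ with probability tending to one. Every $(U,V)$ close enough to $(\hat U,\hat V)$ then has its fitted matrix in $\mathcal B$. Hence $(\hat U,\hat V)$ is a local minimiser of $\mathcal L(\cdot,\cdot,\mathcal D)$.

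Finally, by (A.2), the first term of (3.2) has absolute value at most
$$6\omega_n(\bar\kappa\|\Delta\|+\sqrt q\,g)=O_p(\omega_n\rho_n),$$
uniformly in $j$, $\ell$ and $\mathcal D$. By Condition 6(b), this is less than $\gamma_{0n}$ with probability tending to one. Then $|z_{j\ell}|<1$, and so $\hat u_{j\ell}=0$, throughout $\mathcal M^c$. This proves (iii). □

The rest of the Appendix is not used in Theorem 1. It serves to verify Condition 6.

**Lemma 3** *Under Conditions 1–3, $\nu_n=O(\rho_n\log q)$. If the entries of $E$ are independent, then $\nu_n=O(\rho_n)$.*

*Proof.* Regard $G_0$ as an $|S|\times q$ matrix, and put $d=|S|+q$. The supports of $r$ independent columns of $A$ cover $S$, so $d\le r(s_n+q)$. Also $d\le2p$.

Suppose the entries of $E$ are independent. Hoeffding's inequality gives $\Pr(|u^\top G_0v|>t)\le2\exp(-cnt^2/\bar\kappa)$ for unit vectors $u$ and $v$. The operator norm is at most twice the maximum of $|u^\top G_0v|$ over a fixed set of at most $9^d$ such pairs (Vershynin, 2018, Section 4.4). A union bound gives $\nu_n=O(\sqrt{d/n})$.

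In general, we use Theorem I of Tropp (2016). For a sum $Z=\sum Z_i$ of independent centred $d_1\times d_2$ matrices with $d_1+d_2=d$, it gives
$$\mathbb E\|Z\|_{\rm op}\le C_0(\sqrt{v\log d}+L\log d).$$
Here $C_0$ is absolute, $v=\max(\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op})$ and $L^2=\mathbb E\max_i\|Z_i\|_{\rm op}^2$.

Take $Z_i=x_i\epsilon_i^\top/n$, where $x_i^\top$ is row $i$ of $X$ restricted to $S$, and $\epsilon_i^\top$ is row $i$ of $E$. Then $Z=G_0$ and $v\le\sigma^2\bar\kappa d/n$. The numbers $h_i=\|x_i\|^2/n$ satisfy $h_i\le\bar\kappa$ and $\sum h_i\le\bar\kappa p$. With $t=C^{-1}\log p$, Condition 2 gives $\mathbb E(\epsilon_{i\ell}^2-t)_+\le K/(Cp)$. Therefore
$$nL^2\le\bar\kappa qt+\sum_{i,\ell}h_i\,\mathbb E(\epsilon_{i\ell}^2-t)_+=O(q\log p).$$
Since $\log(d/q)\le\sqrt{d/q}$, we have $\sqrt q\log d\le\sqrt d\,(1+\log q)$, and the result follows. □

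**Proof of Corollary 1**

If $q$ is bounded, choose $\mathcal D$ to maximise $\det(A_{\mathcal D}^\top A_{\mathcal D})$. This is the classical maximal volume choice; see Goreinov and Tyrtyshnikov (2001). Replacing column $\ell\in\mathcal D$ by column $k$ multiplies the determinant by $(W^*_{\ell k})^2$, so $|W^*_{\ell k}|\le1$. In both cases of the corollary we may therefore take $\mathbb F=\{\mathcal D\}$ with $\omega_n=O(1)$. Lemma 3 gives $\nu_n=O(\rho_n)$.

Let $A'$ be a best rank $r-1$ approximation to $A$, and let $\mathcal D'$ index $r-1$ independent columns of $A'$. Use $k=r-1$, the set $\mathcal D'$ and $U=A'_{\mathcal D'}$ in Condition 5. The expression in braces is at most $\|X(A-A')\|^2\le n\bar\kappa\sigma_r(A)^2$. With $\delta_n=\sqrt{rp\log p/n}$, it follows that
$$\delta_n+rs_n\gamma_{1n}=o\{\sigma_r(A)^2\}.$$

Now $\rho_n^2\le4\delta_n^2+2rs_n\gamma_{1n}^2$, and both $\delta_n$ and $\gamma_{1n}$ tend to zero. Hence $\rho_n=o\{\sigma_r(A)\}$. Since $A=A_{\mathcal D}W^*$, we have $\sigma_r(A)\le\tau_n\omega_n$, and Condition 6(a) follows.

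The weak form of Condition 6(b) follows from (4.1). So does the full form when $\sqrt{rs_n}\gamma_{1n}=o(\gamma_{0n})$. Theorem 1 now applies. □
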